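# Minimax Learning Curves for Heterogeneous Feature-Subsampled Ensembles

Claude

*Autonomous unpublished manuscript*

**Abstract.** An ensemble of unregularized linear readouts suffers less from double descent when its members see different numbers of features. We ask how much of the peak can be removed if the connections must be chosen before the sample size is known. We answer this for equicorrelated Gaussian features and a target aligned with their common mode, optimizing over all feature subsets and all rules for combining predictions. Suppose $k$ readouts read the average feature $B$ times. For $1\le B<2$, the smallest worst-case loss of precision is asymptotic to $2(2-B)/\log k$, and Zipf-distributed subset sizes are asymptotically optimal at $B=1$. At $B=2$ the loss drops to $1/(2\sqrt k)$, and with nonnegative ensemble weights no larger budget improves on this. Negative weights on a Hadamard design reach order $k^{-2/3}$, which is best possible. With readout noise, the last two rates become $k^{-1/3}$ and $k^{-3/5}$. We prove matching upper and lower bounds for every budget.

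## 1 Introduction

A least-squares readout overfits most when the number of training examples equals the number of features it sees. Ruben and Pehlevan [1] proposed giving the members of an ensemble different numbers of features, so that they fail at different sample sizes. The proposal is meant for architectures that are fixed before the task is specified. They split the features into disjoint subsets with Gamma-distributed sizes and observed a lower double-descent peak.

This raises a design problem. With $k$ readouts and a given total number of weights, how low can the peak be made, and which subsets achieve it? We solve the problem in the equicorrelated model of [1] with full data–task alignment. This case isolates double descent: for a partition of the features and noiseless readouts, the optimally weighted ensemble approaches the same error at very small and very large sample ratios, and all excess in between is overfitting.

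We measure the peak by the largest fraction of precision (inverse test error) lost at any sample size. With $M$ features and $BM$ weights, its optimal order is as follows.

| Budget | Noiseless readouts | Noisy readouts |
|---|---|---|
| $1\le B<2$ | $1/\log k$ | $1/\log k$ |
| $2\le B\le k^{1/4}$ | $k^{-1/2}$ | $B^{-2/3}k^{-1/3}$ |
| $k^{1/4}\le B\le k^{1/2}$ | $k^{-1/2}$ | $k^{-1/2}$ |
| $k^{1/2}\le B\le k^{3/5}$ | $1/B$ | $1/B$ |
| $k^{3/5}\le B\le k^{2/3}$ | $1/B$ | $k^{-3/5}$ |
| $B\ge k^{2/3}$ | $k^{-2/3}$ | $k^{-3/5}$ |

The table rests on four contributions:

- For partitions, the area under the peak is conserved. Zipf sizes spread it optimally, while Gamma sizes leave a peak of constant height (Section 3).
- Reading each feature twice, at two well-separated scales, changes the decay from logarithmic to polynomial (Section 4).
- Negative weights cancel the leading overfitting noise and beat every weighted average by a power of $k$ (Section 5).
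- Matching lower bounds hold for arbitrary overlaps and arbitrary, even nonlinear, decoders (Section 6).

**Related works:** Asymptotic risks of subsampled and sketched ensembles are derived in [1–4]. The closest results to ours are those of Ando and Komaki [5], who compute limiting risks and optimal weights for given subsets of isotropic features, and of Chen, Jiang and Zhang [6], who compute the limiting risk of nested models and observe that inverse-variance weights flatten it. Cui and Yang [7] study how much of the gain from all-subset averaging a small collection can retain, using nonnegative weights and a collection adapted to the problem at hand. The sensitivity of distributed regression to the feature partition is analyzed in [8]. When the ridge can be tuned, double descent can be removed directly [9], and splitting a budget of random features among several models does not help [10].

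To our knowledge, the best guarantee of a fixed collection of subsets over all sample sizes has not been determined before. Several of our tools have classical precedents. The loss of a single underparameterized readout is the Reed–Mallett–Brennan loss from adaptive arrays [11]. Our half-block design resembles balanced half-sampling [12], applied to features. Our lower bounds use trace and rank estimates for tensor powers in the manner of Welch [13].

## 2 Worst-Case Learning Curves for Ridgeless Ensembles

### 2.1 Problem Setup

We use the model of [1, Proposition 2] with alignment $\rho=1$. The clean features, observed features and target are
$$
\psi\sim\mathcal N\big(0,\;s[(1-c)I_M+c\,\mathbf 1\mathbf 1^\top]\big),\qquad \bar\psi=\psi+\sigma,\qquad y_*=\mathbf 1^\top\psi/\sqrt M,
$$
where $\sigma\sim\mathcal N(0,\omega^2I_M)$, $s,\omega>0$ and $c\in(0,1]$. There are $P$ independent training examples, with labels $y=y_*+\epsilon$ and $\epsilon\sim\mathcal N(0,\zeta^2)$.

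A *wiring* is a list $S_1,\dots,S_k$ of nonempty subsets of $[0,1)$, each a finite union of intervals $[x,x')$. Repetitions are allowed. Readout $r$ sees feature $j$ if $(j-1)/M\in S_r$. We write $\nu_r=|S_r|$ and $\nu_{rr'}=|S_r\cap S_{r'}|$, and call $\sum_r\nu_r$ the *budget*.

Readout $r$ predicts $f_r=\hat w_r^\top\bar\psi+\xi_r$. The readout noise $\xi_r\sim\mathcal N(0,\eta^2)$ is independent across readouts and examples. The vector $\hat w_r$ is supported on the features that $r$ sees, and is the minimum-norm minimizer of $\sum_\mu(w^\top\bar\psi^\mu+\xi_r^\mu-y^\mu)^2$.

A *decoder* is any measurable function of $(f_1,\dots,f_k)$. It may depend on the training set and on all model parameters. Its error is its mean squared distance from $y_*$ on a new example. We first let $M\to\infty$ with $P/M\to\alpha>0$ and the wiring fixed, and then let $k$ grow. Throughout, $\alpha$ avoids the finitely many thresholds $\nu_r$. Define
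$$
m_r=\max(\alpha,\nu_r),\qquad g_{rr'}=\frac{\nu_{rr'}}{\nu_r\nu_{r'}},\qquad \gamma_{rr'}=\frac{\alpha\,\nu_{rr'}}{m_rm_{r'}},\qquad a=s(1-c)+\omega^2 .
$$

**Proposition 1.** *The test covariance of $f_r-y_*$ and $f_{r'}-y_*$ converges in probability to*
$$
E_{rr'}=\frac{a(g_{rr'}-1)+\omega^2+\zeta^2+\eta^2\delta_{rr'}}{1-\gamma_{rr'}}-\zeta^2. \tag{1}
$$
*The error of the best decoder converges in probability to $E_g(\alpha)=\min\{\beta^\top E\beta:\sum_r\beta_r=1\}$.*

*Proof.* Formula (1) is due to [1], where it comes from the replica method. The rigorous argument there assumes a bounded spectrum, which fails for $c>0$. Appendix A proves both assertions. ∎

We now normalize to $c=1$, $\zeta=0$ and $\omega=1$; Remark 1 restores the general case. Then
$$
E_{rr'}=\frac{g_{rr'}+\eta^2\delta_{rr'}}{1-\gamma_{rr'}}.
$$
The teacher's own weights, applied to $\bar\psi$, have error $1$. The fraction of precision lost by the ensemble is therefore the *deficit*
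$$
\Delta(\alpha)=1-1/E_g(\alpha).
$$
Let $\Delta^*(k,B)$ be the infimum of $\sup_\alpha\Delta(\alpha)$ over wirings with at most $k$ readouts and budget at most $B$. Define $\Delta_+$ and $\Delta^*_+$ in the same way, with the restriction $\beta\ge0$.

### 2.2 Main Result

**Proposition 2.** *Fix $\eta\ge0$ and let $k\to\infty$. The constants implied by $\asymp$ depend only on $\eta$.*

*(i) For fixed $1\le B<2$, both $\Delta^*$ and $\Delta^*_+$ equal*
$$\frac{2(2-B)+o(1)}{\log k}.$$

*(ii) If $\eta=0$, then uniformly in $2\le B\le k$,*
$$
\frac1{\Delta^*}\asymp\min\{\sqrt k+B,\;k^{2/3}\},\qquad \frac1{\Delta^*_+}=(2+o(1))\sqrt k .
$$
*If also $B=o(\sqrt k)$, then $1/\Delta^*=(2+o(1))\sqrt k$.*

*(iii) If $\eta>0$, then uniformly in $2\le B\le k$,*
$$
\frac1{\Delta^*}\asymp\min\{B^{2/3}k^{1/3},\;\sqrt k+B,\;k^{3/5}\},\qquad \frac1{\Delta^*_+}\asymp\min\{B^{2/3}k^{1/3},\;\sqrt k\}.
$$

*Proof.* Part (i) is proved in Section 3. In (ii) and (iii), Proposition 4 gives the upper bounds on $\Delta^*_+$, and those on $\Delta^*$ for $B\le\sqrt k$. Proposition 5 gives the upper bounds on $\Delta^*$ for $B\ge\sqrt k$. Proposition 6 gives all the lower bounds. ∎

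*Remark 1.* For general parameters and $\sum_r\beta_r=1$, the excess $\beta^\top E\beta-\omega^2$ is the quadratic form of
$$
(\omega^2+\zeta^2)\frac{\gamma_{rr'}}{1-\gamma_{rr'}}+a\,\frac{g_{rr'}-1}{1-\gamma_{rr'}}+\eta^2\frac{\delta_{rr'}}{1-\gamma_{rr}}.
$$
The matrices $\gamma_{rr'}$ and $g_{rr'}-1$ are the Gram matrices of $\sqrt\alpha\,1_{S_r}/m_r$ and $1_{S_r}/\nu_r-1$. By the Schur product theorem, all three terms are positive semidefinite. Changing $s,c,\omega,\zeta$ therefore changes the excess by a bounded factor. Every order in Proposition 2 holds for the worst-case excess error at all such parameter values.

*Remark 2.* The upper bounds use linear decoders whose weights depend only on the wiring, $\alpha$ and $\eta$. The lower bounds on $\Delta^*$ also cover medians, stacking and any other decoder.

*Remark 3.* The common mode need not be known. Appendix A allows $\mathbf 1$ to be replaced by any vector whose squared norm is divided among the subsets and their intersections in proportion to their sizes.

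### 2.3 A Tensor Expansion of the Deficit

Optimizing the overall scale of $\beta$ shows that $\Delta(\alpha)$ is the minimum over $\beta\in\mathbb R^k$ of
$$
Q(\beta)=\beta^\top E\beta-2\sum_r\beta_r+1 .
$$
Likewise, $\Delta_+(\alpha)$ is its minimum over $\beta\ge0$. In $\mathcal H=L^2[0,1)$, set
$$
x_r=\frac{\sqrt\alpha}{m_r}1_{S_r},\qquad b_r=\frac{\beta_r}{\nu_r},\qquad F_j(i)=\sum_{r:\,i\in S_r}b_r\,x_r^{\otimes j}\quad\text{for } i\in[0,1).
$$
Then $\langle x_r,x_{r'}\rangle=\gamma_{rr'}$ and $\gamma_{rr}=\min(\alpha/\nu_r,\nu_r/\alpha)<1$. Moreover, $\int F_0=\sum_r\beta_r$ and $\int\|F_j\|^2=\sum_{r,r'}\beta_r\beta_{r'}g_{rr'}\gamma_{rr'}^j$. Summing the geometric series gives
$$
Q(\beta)=\int_0^1\Big[(F_0(i)-1)^2+\sum_{j\ge1}\|F_j(i)\|^2\Big]di+\eta^2\sum_r\frac{\beta_r^2}{1-\gamma_{rr}}. \tag{2}
$$
The first term penalizes uneven coverage of the features. The terms with $j\ge1$ are successive orders of overfitting noise.

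## 3 Disjoint subsets spread the peak but conserve its area

If the sets partition $[0,1)$, then $E$ is diagonal and $Q$ is minimized at $\beta_r=1/E_{rr}>0$. Hence
$$
\Delta(\alpha)=1-\sum_r\frac{\nu_r(1-\gamma_{rr})}{1+\eta^2\nu_r}\le\sum_r\nu_r\gamma_{rr}+\eta^2\sum_r\nu_r^2, \tag{3}
$$
with equality when $\eta=0$. Extra readouts can always be given weight zero. So any wiring that contains a partition into $n$ equal *cells* satisfies
$$
\Delta_+(\alpha)\le\frac1{n\alpha}+\frac{\eta^2}{n}. \tag{4}
$$

**Proposition 3.** *Let $\eta=0$.*

*(a) Every partition satisfies $\int_0^\infty\Delta(\alpha)\,d\alpha/\alpha=2$.*

*(b) Let $H_k=\sum_{r\le k}1/r$. The Zipf partition $\nu_r=1/(rH_k)$ satisfies $\sup_\alpha\Delta\le2/H_k$.*

*(c) Suppose the sizes are i.i.d. Gamma variables rescaled to sum to one, as in [1]. Then $\sup_\alpha\mathbb E\,\Delta(\alpha)\ge5/16$ for every $k\ge2$ and every shape parameter.*

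*Proof.* (a) Each function $\gamma_{rr}=e^{-|\log(\alpha/\nu_r)|}$ has integral $2$.

(b) Put $x=1/(\alpha H_k)$. By (3), $H_k\Delta\le\sum_{r\ge1}\min(1/x,\,x/r^2)$. This sum is increasing on $(0,1]$ and convex between consecutive integers. At an integer $x$ it equals $1+x\sum_{r>x}r^{-2}\le2$.

(c) For shape $\kappa$, size-biasing gives $\mathbb E\Delta(\alpha)=\mathbb E\min(V/\alpha,\alpha/V)$ with $V\sim\mathrm{Beta}(\kappa+1,(k-1)\kappa)$. The Beta moments satisfy
$$\frac{\mathbb EV^3}{(\mathbb EV)^3}\le\frac{(\kappa+2)(\kappa+3)}{(\kappa+1)^2}\le6.$$
Apply $\min(x,1/x)\ge x-x^3/4$ with $\alpha=2\,\mathbb EV$ to get $\mathbb E\Delta\ge\frac12-\frac6{32}=\frac5{16}$. ∎

**Proof of Proposition 2(i).** *Lower bound.* Fix a wiring and put $\bar\Delta=\sup_\alpha\Delta$. At an unread feature, the integrand of (2) equals $1$. At a feature read only by $r$, it equals
$$\frac{b_r^2}{1-\gamma_{rr}}-2b_r+1\ge\gamma_{rr}.$$
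Let $\mu_0$ and $\mu_1$ be the measures of the features read zero times and once. Then $\mu_0\le\bar\Delta$ and $B\ge\mu_1+2(1-\mu_0-\mu_1)$. Thus $\mu_1\ge2-B-2\bar\Delta$.

Put $\ell=\log k$. Sets with $\nu_r<1/(k\ell)$ cover measure at most $1/\ell$. For every other set, the integral of $\gamma_{rr}\,d\alpha/\alpha$ over $[1/(k\ell^2),\ell]$ is at least $2-2/\ell$. Integrating the deficit over this range gives
$$
(\ell+3\log\ell)\,\bar\Delta\ge(2-2/\ell)(2-B-2\bar\Delta-1/\ell),
$$
which is the required bound.

*Upper bound.* Split $[0,1)$ into intervals of lengths $2-B$ and $B-1$, and allot $\lfloor k/2\rfloor$ readouts to each nonempty one. Place a scaled Zipf partition in the first. Place a scaled copy of the budget-two wiring of Proposition 4(b) in the second. The total budget is $B$.

The matrix $E$ is block diagonal. The block for an interval of length $\mu$ is $\mu^{-1}$ times the matrix of the unscaled wiring at sample ratio $\alpha/\mu$ and readout variance $\mu\eta^2\le\eta^2$. The deficit is therefore at most the length-weighted average of the two worst-case deficits. By (3) and Proposition 3(b), this is at most
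$$(2-B)\Big(\frac2{H_{\lfloor k/2\rfloor}}+O(\ell^{-2})\Big)+O(k^{-1/3}).$$
All weights used are nonnegative. ∎

## 4 Reading every feature twice lowers the peak polynomially

At $B=2$, each feature can belong to one large subset and one small subset. At every sample size, at least one of them is far from its threshold.

**Proposition 4.** *(a) Let $\eta=0$. One full readout together with $k-1$ equal cells has $\sup_\alpha\Delta_+\le(1+o(1))/(2\sqrt k)$.*

*(b) Let $\eta\ge0$, $B\ge2$ and $k\ge256$. Put $d=\lfloor\min(B,k^{1/4})\rfloor-1$ and $h=(d^2k)^{1/3}$, so that $h\asymp\min(B^{2/3}k^{1/3},\sqrt k)$. Then $\Delta^*_+\le(6+3\eta^2)/h$.*

*Proof.* (a) Let $n=k-1$. For $\alpha<1/n$ the full readout has deficit at most $1/n$, and for $\alpha>1$ so do the cells.

In between, the full readout has error $1+A$ with $A=\alpha/(1-\alpha)$. The average of the cells has error $1+T$ with $T=1/(n\alpha-1)$. Their error covariance is $1+1/(n-1)$. Give them weights $T/(A+T)$ and $A/(A+T)$ respectively. Since $1/A+1/T=1/\alpha+n\alpha-2\ge2\sqrt n-2$,
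$$
\Delta_+\le\frac{AT}{A+T}+\frac1{2(n-1)}\le\frac1{2\sqrt n-2}+\frac1{2(n-1)} .
$$

(b) Let $J=\lceil h/d\rceil$. For each $l\le d$, partition $[0,1)$ into $J$ sets according to the $l$-th base-$J$ digit. Add $\lfloor k/2\rfloor$ equal cells. The budget is $d+1\le B$. We have $h\le\sqrt k$, $h/d\ge4$ and $h\le dJ\le2h\le k/2$, so there are at most $k$ readouts.

For $\alpha\ge h/k$, (4) gives $\Delta_+\le3/h+3\eta^2/k$.

For $\alpha<h/k$, we have $\alpha J\le2d/h\le1/2$. Each digit set has $\gamma_{rr}=\alpha J$. Two sets from different partitions have $g_{rr'}=1$ and $\gamma_{rr'}=\alpha$. The uniform average of the $dJ$ digit sets therefore has excess error
$$
\frac1d\,\frac{\alpha J}{1-\alpha J}+\Big(1-\frac1d\Big)\frac{\alpha}{1-\alpha}+\frac{\eta^2}{dJ(1-\alpha J)}\le\frac4h+\frac{2h}k+\frac{2\eta^2}h\le\frac{6+2\eta^2}{h}.\qquad∎
$$

## 5 Negative weights cancel the leading overfitting noise

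All readouts are trained on the same examples, so their overfitting errors are correlated. The next construction uses overparameterized readouts to subtract the leading error of the underparameterized ones, making $F_1$ vanish exactly.

Let $n$ and $q$ be powers of two with $4\le q\le n^{2/3}$. Divide $[0,1)$ into $n$ equal cells, and group them into *blocks* of $q$ cells. A block has measure $p=q/n$. Index its cells by the binary vector space with $q$ elements, and call the $2(q-1)$ affine hyperplanes *half-blocks*.

The *Hadamard wiring* consists of all cells, all half-blocks, $q$ copies of each block, and $q$ copies of $[0,1)$. It has at most $5n$ readouts and budget $3q$.

**Proposition 5.** *The Hadamard wiring satisfies*
$$
\sup_\alpha\Delta\le\frac{80}q+\eta^2\Big(\frac8q+\frac{12q^4}{n^3}\Big).
$$
*Consequently, for $B\ge\sqrt k$, we have $1/\Delta^*\gtrsim\min(B,k^{2/3})$ if $\eta=0$, and $1/\Delta^*\gtrsim\min(B,k^{3/5})$ if $\eta>0$.*

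*Proof.* For $\alpha\le1/q$, the average of the full readouts has error $(1+\eta^2/q)/(1-\alpha)$, so $\Delta\le(1+\eta^2)/q$. For $\alpha\ge p/4$, (4) gives $\Delta\le4/q+\eta^2/n$.

Now suppose $1/q<\alpha<p/4$. Put $t=1/(n\alpha)$, so that $t\le q/n\le1/2$ and $t\alpha/p=1/q$. Give the full readouts weight zero, and otherwise set
$$
(1-t)\,b_r=\begin{cases}1&\text{for a cell},\\ -t&\text{for a half-block},\\ t(q-2)/q&\text{for each copy of a block}.\end{cases}
$$

Fix a feature $i$, and translate the indexing of its block so that its cell is the origin. Regard the characters $\chi$ as $\pm1$-valued functions on this block, extended by zero. Let $\chi_0$ be the trivial character. The cell, half-blocks and block containing $i$ have vectors
$$
x_{\rm cell}=\frac{t\sqrt\alpha}{p}\sum_\chi\chi,\qquad x_\chi=\frac{\sqrt\alpha}p(\chi_0+\chi)\quad(\chi\ne\chi_0),\qquad x_{\rm block}=\frac{\sqrt\alpha}p\chi_0 .
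$$
It follows that
$$
(1-t)F_j(i)=x_{\rm cell}^{\otimes j}-t\Big(\frac{\sqrt\alpha}p\Big)^jW_j,\qquad W_j=\sum_{\chi\ne\chi_0}(\chi_0+\chi)^{\otimes j}-(q-2)\chi_0^{\otimes j}.
$$
Since $W_0=1$ and $W_1=\sum_\chi\chi$, we obtain $F_0(i)=1$ and $F_1(i)=0$.

In general, $W_j$ is a sum of $1+(q-1)(2^j-1)\le2^jq$ distinct tensor products of characters. These are orthogonal and have squared norm $p^j$. Also $\|x_{\rm cell}\|^2=t$. Using $2\alpha/p\le1/2$ and $t^2\le q^2/n^2\le1/q$,
$$
\sum_{j\ge2}\|F_j(i)\|^2\le8\sum_{j\ge2}\Big[t^j+t^2q\Big(\frac{2\alpha}p\Big)^j\Big]\le16t^2+\frac{64}q\le\frac{80}q .
$$
Every readout with nonzero weight has $\gamma_{rr}\le1/2$, and
$$
\sum_r\beta_r^2=\sum_rb_r^2\nu_r^2\le4\Big(\frac1n+\frac{t^2qp}2+t^2qp\Big)\le\frac4n+\frac{6q^4}{n^3}.
$$
Substituting into (2) proves the first assertion.

For the second, take $n$ to be the largest power of two at most $k/5$. Take $q$ to be the largest power of two at most $\min(B/3,n^{2/3})$ if $\eta=0$, and at most $\min(B/3,n^{3/5})$ if $\eta>0$. In the latter case $q^4/n^3\le1/q$. ∎

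## 6 No wiring or decoder does better

One might try to cancel $F_2$ and higher orders as well. We show that no such scheme improves the rates. For each feature, we construct a polynomial with small coefficients that vanishes at the origin and equals one, exactly or approximately, at the vectors $x_r$ of the readouts that see that feature.

**Lemma 1.** *Let $U\subset[0,1)$ have positive measure, and let $G_j(i)\in\mathcal H^{\otimes j}$ for $j=1,2,3$ be square-integrable over $U$. Define*
$$
R_r(i)=1-\sum_j\langle G_j(i),x_r^{\otimes j}\rangle,\qquad \varepsilon_r=\frac1{\nu_r}\int_{S_r\cap U}R_r(i)\,di .
$$
*For $\eta>0$,*
$$
\frac{|U|^2}{\Delta(\alpha)}\le|U|+\sum_j\int_U\|G_j\|^2+\eta^{-2}\sum_r\varepsilon_r^2 .
$$
*If all $\varepsilon_r=0$, the bound holds for every $\eta\ge0$ without the last term. If all $\varepsilon_r\le0$, the same is true with $\Delta_+$ in place of $\Delta$.*

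*Proof.* By the definition of $F_j$,
$$
|U|=\int_U(1-F_0)+\sum_j\int_U\langle G_j,F_j\rangle+\sum_r\beta_r\varepsilon_r .
$$
Apply Cauchy–Schwarz and (2). When $\beta\ge0$ and all $\varepsilon_r\le0$, first discard the last sum. ∎

**Proposition 6.** *For $1\le B\le k$ and every $\eta\ge0$,*
$$
\frac1{\Delta^*_+}\le2\sqrt k+3,\qquad\frac1{\Delta^*}\le\min\{2\sqrt k+B+3,\;20k^{2/3}\}.
$$
*For $\eta>0$, we also have $1/\Delta^*\le(6+\eta^{-2})\min\{B^{2/3}k^{1/3},\,k^{3/5}\}$.*

*Proof.* Fix a wiring. Take an orthonormal basis $\phi_l$ of $\operatorname{span}\{1_{S_r}\}$ and set $K_i=\sum_l\phi_l(i)\phi_l$. Then
$$
\langle K_i,1_{S_r}\rangle=1_{S_r}(i),\qquad\int\|K_i\|^2di\le k,\qquad\int\langle K_i,1\rangle\,di\le1 .
$$
Put $L_i=\alpha^{-1/2}1+\alpha^{1/2}K_i$, so that $\int\|L_i\|^2\le1/\alpha+2+\alpha k$. Since $m_r$ equals either $\nu_r$ or $\alpha$, we have $(1-\nu_r/m_r)(1-\alpha/m_r)=0$. For $i\in S_r$, this reads
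$$
1-\langle L_i,x_r\rangle=-\|x_r\|^2. \tag{5}
$$
Let $\Pi_i^p\in\mathcal H^{\otimes2}$ be the orthogonal projection onto $\operatorname{span}\{1_{S_r}:i\in S_r,\ \nu_r\le p\}$. Its squared norm is its rank, so
$$\int\|\Pi_i^p\|^2di\le\sum_{r:\,\nu_r\le p}\nu_r\le\min(B,kp).$$

We apply Lemma 1 five times. Unless stated otherwise, $U=[0,1)$ and unspecified $G_j$ are zero. The right sides below are continuous in $\alpha$, so a chosen value that is a threshold can be approached by a limit.

*Nonnegative weights.* Take $G_1=L_i$. By (5), all $\varepsilon_r\le0$. Thus $1/\Delta_+\le3+1/\alpha+\alpha k$. Set $\alpha=k^{-1/2}$.

*Limited budget.* Take $G_1=L_i$ and $G_2=-\Pi_i^1$. By (5), all $\varepsilon_r=0$. Thus $1/\Delta\le3+1/\alpha+\alpha k+B$. Again set $\alpha=k^{-1/2}$.

*Unlimited budget.* Let $U=\{i:\|K_i\|^2\le2k\}$, so that $|U|\ge1/2$ by Markov's inequality. Let $\Phi_l$ be an orthonormal basis of $\operatorname{span}\{1_{S_r}\otimes1_{S_r}\}$. This space also has dimension at most $k$. Take
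$$
G_1=\alpha^{-1/2}1,\qquad G_2=\alpha\,K_i\otimes K_i,\qquad G_3=-\alpha^{1/2}\sum_l\Phi_l(i,\cdot)\otimes\Phi_l .
$$
Expanding $1_{S_r}\otimes1_{S_r}$ in the basis $\Phi_l$ gives $\langle G_3(i),1_{S_r}^{\otimes3}\rangle=-\alpha^{1/2}\nu_r$ for $i\in S_r$. For such $i$,
$$
R_r(i)=1-\frac{\nu_r}{m_r}-\frac{\alpha^2}{m_r^2}+\frac{\alpha^2\nu_r}{m_r^3}=\Big(1-\frac{\nu_r}{m_r}\Big)\Big(1-\frac{\alpha^2}{m_r^2}\Big)=0 .
$$
We have $\int_U\|G_2\|^2=\alpha^2\int_U\|K_i\|^4\le2\alpha^2k^2$ and $\int\|G_3\|^2\le\alpha k$. Therefore
$$
\frac1{4\Delta}\le1+\frac1\alpha+2\alpha^2k^2+\alpha k .
$$
At $\alpha=k^{-2/3}$, the right side is at most $5k^{2/3}$.

*Readout noise, limited budget.* Let $N_i$ be the union of the sets that contain $i$ and have measure at most $p$. Then $\int|N_i|\,di\le\sum_{\nu_r\le p}\nu_r^2\le Bp$. Take $G_1=\alpha^{-1/2}1_{N_i}+\alpha^{1/2}K_i$ and $G_2=-\Pi_i^1$.

For $i\in S_r$, (5) gives $R_r(i)=|S_r\setminus N_i|/m_r\in[0,1]$. This vanishes unless $\nu_r>p$, which holds for at most $B/p$ readouts. Thus
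$$
\frac1\Delta\le1+\frac{2Bp}\alpha+2\alpha k+B+\frac B{p\eta^2}.
$$
Set $\alpha=(B/k)^{2/3}$ and $p=(B/k)^{1/3}$, and use $1\le B\le B^{2/3}k^{1/3}$.

*Readout noise, unlimited budget.* Take $G_1=L_i$ and $G_2=-\Pi_i^p$. For $i\in S_r$, (5) gives $R_r(i)=\|\Pi_i^px_r\|^2-\|x_r\|^2$. This vanishes if $\nu_r\le p$, and otherwise has absolute value at most $\gamma_{rr}\le\alpha/p$. Thus
$$
\frac1\Delta\le3+\frac1\alpha+\alpha k+kp+\frac{k\alpha^2}{p^2\eta^2}.
$$
Set $\alpha=k^{-3/5}$ and $p=k^{-2/5}$. ∎

## 7 Conclusion

We determined how far a fixed ensemble of ridgeless readouts can suppress double descent on a common-mode task. Varying the sizes of disjoint subsets only redistributes the peak, so its height decays at best logarithmically in $k$. Two connections per feature give polynomial decay. Negative weights improve the order only once the budget exceeds order $\sqrt k$, and the improvement stops at $k^{-2/3}$, or at $k^{-3/5}$ with readout noise.

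The results assume Gaussian features, full alignment, and the limit $M\to\infty$ before $k\to\infty$. We have not determined sharp constants in the negative-weight regimes, or with readout noise when $B\ge2$. For partial alignment, the ensemble must also learn an isotropic component of the target. The natural benchmark is then the learning curve of tuned ridge regression, and we leave that minimax problem open.

## Appendix A: Generalization error in the presence of a common mode

We prove Proposition 1. Call the classes of the partition generated by $S_1,\dots,S_k$ *atoms*. We allow $\mathbf 1$ to be replaced by any $u$ with $\|u\|^2=M$ whose restriction to each atom $A$ has squared norm $(|A|+o(1))M$. Rescaling features, labels and noises by a common factor, we may assume $a=1$. All limits are in probability.

We use the following bound from [14]. For an $N\times N'$ standard Gaussian matrix with $N\ge N'$, all singular values lie within $\sqrt{N'}+t$ of $\sqrt N$ with probability at least $1-2e^{-t^2/2}$.

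### A.1 Removing the common mode

Put $\theta=s(1-c)/a$. Gaussian conditioning gives
$$
\bar\psi=\sqrt{sc}\,z\,u+e,\qquad y=\sqrt{scM}\,z+\theta\,u^\top e/\sqrt M+n',
$$
where $z\sim\mathcal N(0,1)$, $e\sim\mathcal N(0,I_M)$ and $n'\sim\mathcal N(0,\theta\omega^2+\zeta^2)$ are independent.

Let $u_r$ be the restriction of $u$ to subset $r$, and put $w_r^\circ=\sqrt M\,u_r/\|u_r\|^2$. The residual
$$
n_r=y-\xi_r-w_r^{\circ\top}\bar\psi=(\theta u/\sqrt M-w_r^\circ)^\top e+n'-\xi_r
$$
does not involve $z$. Since $\langle w_r^\circ,u/\sqrt M\rangle=1$ and $\langle w_r^\circ,w_{r'}^\circ\rangle\to g_{rr'}$,
$$
\operatorname{Cov}(n_r,n_{r'})\to C_{rr'}:=a(g_{rr'}-1)+\omega^2+\zeta^2+\eta^2\delta_{rr'}.
$$

Let $\mathcal V$ be the span of the restrictions of $u$ to the atoms. Its dimension is bounded. Extend these restrictions, normalized, to an orthonormal basis of $\mathbb R^M$ in which each vector is supported on one atom. Let $Z$ have rows $e^\mu/\sqrt M$ in this basis. Let $Z_r$ consist of the columns whose basis vectors lie in $\mathcal V^\perp$ and are supported on subset $r$.

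The matrices $Z_r$ and $Z_{r'}$ share $(\nu_{rr'}+o(1))M$ columns. They are independent of the training vectors $\mathbf z,\mathbf n_1,\dots,\mathbf n_k\in\mathbb R^P$ and of the columns belonging to $\mathcal V$.

### A.2 Fitting the residual

Fix $\lambda>0$ and put
$$T_r=(Z_rZ_r^\top+\lambda I)^{-1},\qquad \tau_r=\tfrac1M\operatorname{tr}T_r,\qquad \kappa=\tfrac1M\operatorname{tr}(T_rT_{r'}).$$
For a column $v$ of $Z_r$, remove $v$ by the Sherman–Morrison formula. This changes the normalized traces by $O(1/M)$, and the resulting Gaussian quadratic forms concentrate uniformly over columns. Up to $o(1)$,
$$
v^\top T_rv=\frac{\tau_r}{1+\tau_r},\qquad v^\top T_{r'}T_rv=\begin{cases}\kappa/[(1+\tau_r)(1+\tau_{r'})]&\text{if }v\text{ is also a column of }Z_{r'},\\ \kappa/(1+\tau_r)&\text{otherwise.}\end{cases}
$$
Take normalized traces of $T_r(Z_rZ_r^\top+\lambda I)=I$ and of this identity multiplied by $T_{r'}$. Up to $o(1)$, this gives
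$$
\alpha=\lambda\tau_r+\frac{\nu_r\tau_r}{1+\tau_r},\qquad\tau_{r'}=\frac{\alpha\kappa}{\tau_r}(1-\gamma^\lambda_{rr'}),\qquad\text{where}\quad\gamma^\lambda_{rr'}=\frac{\nu_{rr'}\tau_r\tau_{r'}}{\alpha(1+\tau_r)(1+\tau_{r'})}.
$$
The first equation has a unique positive root, which is the limit of $\tau_r$. The second then determines the limit of $\kappa$. As $\lambda\to0$, the root satisfies $\tau_r/(1+\tau_r)\to\alpha/m_r$, so $\gamma^\lambda_{rr'}\to\gamma_{rr'}$.

Define $h_r=Z_r^\top T_r\mathbf n_r/\sqrt M$, regarded as a vector in $\mathcal V^\perp$. The inner product $\langle h_r,h_{r'}\rangle$ is $M^{-1}$ times a bilinear form in $\mathbf n_r,\mathbf n_{r'}$, whose matrix is independent of them and has bounded norm. Hence
$$
\langle h_r,h_{r'}\rangle=\frac{C_{rr'}}M\sum_{v\text{ shared}}v^\top T_{r'}T_rv+o(1)\to C_{rr'}\frac{\gamma^\lambda_{rr'}}{1-\gamma^\lambda_{rr'}}.
$$
The weights $\tilde w_r=w_r^\circ+h_r$ have test residual $n_r-h_r^\top e$. Because $h_r\in\mathcal V^\perp$, the terms $h_r^\top e$ are independent of all the $n_{r'}$. These residuals therefore have limiting covariance
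$$
C_{rr'}/(1-\gamma^\lambda_{rr'}). \tag{6}
$$

### A.3 Comparison with the trained weights

Let $X$ be the design matrix of readout $r$. For $d$ supported on its subset, put $\|d\|_*^2=\|d\|^2+(u^\top d)^2$. Up to constants, this is the test variance of $d^\top\bar\psi$. Since $Xd=\sqrt{sc}\,(u^\top d)\mathbf z+\sqrt M\,Zd$, with probability tending to one
$$
\|d\|_*\le C\big(\|d\|+\|Xd\|/\sqrt M\big)\quad\text{for all such }d. \tag{7}
$$

Let $w_r^\lambda$ minimize $\|\mathbf y-\boldsymbol\xi_r-Xw\|^2/M+\lambda\|w\|^2$. At $\tilde w_r$ the training residual is $\lambda T_r\mathbf n_r$, so the gradient is $2\lambda(\tilde w_r-X^\top T_r\mathbf n_r/M)$. We bound its components in three groups.

- Along $\mathcal V^\perp$ it is zero, by the definition of $h_r$.
- Along a unit vector $\phi\in\mathcal V$ supported on the subset and orthogonal to $u_r$, it is $o(1)$. Indeed, $\phi^\top e$ and $n_r$ are uncorrelated Gaussians, and their training values are independent of $T_r$.
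- Along $u_r/\|u_r\|$ it is $O_P(1)$, because $\mathbf z^\top T_r\mathbf n_r=O_P(\sqrt M)$.

The component of $d$ along $u_r/\|u_r\|$ is $O(M^{-1/2})\|d\|_*$. The gradient paired with $d$ is thus $o(1)\|d\|_*$, uniformly in $d$. By (7), the objective is strongly convex in $\|\cdot\|_*$, with a constant independent of $M$. Therefore $\|w_r^\lambda-\tilde w_r\|_*\to0$.

Next, $X$ is a standard Gaussian matrix times a matrix with singular values at least one. Since $\alpha\ne\nu_r$, the nonzero singular values of $X/\sqrt M$ are bounded away from zero with probability tending to one. Hence $\|\hat w_r\|\le\|w_r^\circ\|+\|X^+\mathbf n_r\|$ is bounded. The singular value decomposition and (7) give $\|w_r^\lambda-\hat w_r\|_*\le C'\lambda$, with $C'$ independent of $\lambda$.

Now let $M\to\infty$ and then $\lambda\to0$ in (6). Subtracting the variance $\zeta^2$ of the test label noise gives (1). The same comparison shows that $\operatorname{Cov}(f_r-y_*,z)\to0$.

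### A.4 The optimal decoder

Given the training set, $(y_*,f_1,\dots,f_k)$ is centered Gaussian, so the best decoder is linear. If $\eta=0$, discard repeated sets, since they give identical predictions.

The matrix $E$ is then positive definite. Indeed, the decomposition in Remark 1 gives
$$E\succeq\omega^2\big[(1-\langle x_r,x_{r'}\rangle)^{-1}\big]_{rr'}+\eta^2I.$$
The first matrix is the Gram matrix of the vectors $\bigoplus_{j\ge0}x_r^{\otimes j}$. These are linearly independent for distinct $x_r$, by polynomial interpolation.

Put $Y^2=\operatorname{Var}y_*$. Then $Y\to\infty$, and $y_*/Y-z\to0$ in $L^2$. So the covariance matrix of $(f_1-y_*,\dots,f_k-y_*,\,y_*/Y)$ converges to the positive definite matrix $\operatorname{diag}(E,1)$. Uniformly in $\beta$, the error of $\sum_r\beta_rf_r$ is therefore
$$
(1+o(1))\Big[\beta^\top E\beta+Y^2\Big(\sum_r\beta_r-1\Big)^2\Big].
$$
Its minimum converges to $\min\{\beta^\top E\beta:\sum_r\beta_r=1\}$. ∎
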